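# The Complexity of Improving a Repair of a Prioritized Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priority between conflicting facts singles out the globally-optimal and the Pareto-optimal repairs of an inconsistent database. One such repair can always be built from scratch in polynomial time. We ask what it costs to obtain an optimal repair that is *better than a given one*, that is, reachable from it by a sequence of improvements between repairs. We answer this question for every set of functional dependencies, in data complexity and for arbitrary acyclic priorities. If the dependencies form a chain of depth $k\ge1$, the longest sequences on $n$ facts have length $\Theta(n^k)$. The Pareto version of the problem is then tractable, and the global version is tractable for $k=1$ and NP-hard for $k\ge 2$. For every set that is not a chain, two keys included, both versions are PSPACE-hard, and deciding whether one repair is better than another is PSPACE-complete. In that case even the shortest sequence to an optimal repair may have length $2^{\Omega(\sqrt n)}$.

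## 1 Introduction

An inconsistent database usually has many repairs [2], and users often know which of two conflicting facts they would rather keep. Staworko, Chomicki, and Marcinkowski [14] model this knowledge as an acyclic priority on conflicting facts. They lift it to two relations on repairs, global domination and Pareto domination, and call a repair optimal if no other repair dominates it. They also give a greedy polynomial algorithm whose output is optimal in both senses.

The greedy algorithm starts from scratch. Suppose, however, that some repair is already in use when the priority becomes known. We would then like to replace it by an optimal repair that is better than the present one, so that the priority justifies the change. Optimality alone does not guarantee this.

**Example 1.** Consider the relation $\mathit{Mgr}(\mathit{Name},\mathit{Dept})$, in which each attribute is a key, and the facts
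$$a=(\mathit{Ann},\mathit{IT}),\quad b=(\mathit{Ann},\mathit{PR}),\quad c=(\mathit{Bob},\mathit{PR}),\quad d=(\mathit{Cy},\mathit{PR}),\quad e=(\mathit{Dan},\mathit{PR}).$$
Let $b\succ a$, $b\succ d$, and $c\succ b$. The repairs are $\{b\}$, $\{a,c\}$, $\{a,d\}$, and $\{a,e\}$, and the optimal ones are $\{a,c\}$ and $\{a,e\}$. Suppose that $\{a,d\}$ is in use. The greedy algorithm may return $\{a,e\}$, although nothing in the priority favors $e$. The repair $\{a,c\}$ does not dominate $\{a,d\}$ either, but it is reached by two improvements:
$$\{a,d\},\qquad \{b\},\qquad \{a,c\}.$$
On the way, the fact $a$ is deleted and then restored. $\square$

Domination is thus not transitive, and the order on repairs that it defines is its transitive closure. Algorithm 2 of [14] climbs this order one improvement at a time. Example 4 of [14] shows that the climb can take exponentially many steps, using denial constraints with order comparisons. Its authors point out, however, that in their example a single well-chosen improvement reaches the optimum. This suggests the question we study: *is there always a shortcut, and if not, can the end of the climb be found in some other way?*

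We settle the question for all sets of functional dependencies (FDs). Our contributions are the following.

- For two keys there need not be a shortcut. Some repairs are $2^{\Omega(\sqrt n)}$ improvements away from every optimal repair, although one global improvement may replace any number of facts.
- For two keys, finding any optimal repair that is better than a given one is PSPACE-hard, and comparing two repairs is PSPACE-complete. In contrast, constructing an optimal repair and checking optimality are both in PTIME for these constraints [14, 6].
- The same lower bounds hold for every set of FDs that is not a *chain*.
- For chains we find the exact order of growth of the longest improvement sequence, and we classify the complexity of both problems.

We follow the definitions of [14]: every member of an improvement sequence is a repair, and a priority need not be transitive. The lower bounds for two keys use both features.

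Section 2 recalls the framework, and Section 3 states the problems and the classification. Section 4 treats the sets of FDs that are not chains. Section 5 treats chains, and also priorities given by scores. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Dependencies and repairs

We fix a relation name, with infinite attribute domains, and a set $F$ of FDs. An *instance* $I$ is a finite set of facts, and $n=|I|$. Two facts *conflict* if together they violate $F$. The *conflict graph* has the facts as nodes and the conflicts as edges. A *repair* is a maximal independent set of this graph.

A set $W$ of attributes is *closed* if $X\subseteq W$ implies $Y\subseteq W$ for every $X\to Y$ in $F$. Two facts conflict exactly when the set of attributes on which they agree is not closed. In particular, two sets of FDs with the same closed sets are equivalent.

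### 2.2 Priorities and optimal repairs

A *priority* is an acyclic relation $\succ$ on $I$ that relates only conflicting facts. If $y\succ x$, we say that $y$ *dominates* $x$.

**Definition 1** ([14]). For distinct repairs $J$ and $K$,
$$K\gg_{\mathcal G}J \iff \forall x\in J\setminus K.\ \exists y\in K\setminus J.\ y\succ x,$$
$$K\gg_{\mathcal P}J \iff \exists y\in K\setminus J.\ \forall x\in J\setminus K.\ y\succ x.$$
We call $K$ a *global* or a *Pareto improvement* of $J$, respectively. A repair is *globally optimal* ($\mathcal G$-optimal) or *Pareto optimal* ($\mathcal P$-optimal) if it has no improvement of the corresponding kind.

Every Pareto improvement is a global one, so every globally-optimal repair is Pareto optimal. Both relations are acyclic [14]. A repair $J$ has a Pareto improvement iff some $y\notin J$ dominates all its neighbors in $J$. In that case we obtain one in polynomial time by inserting $y$, deleting these neighbors, and extending the result to a repair.

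## 3 Improving a given repair

Let $\mathcal X\in\{\mathcal G,\mathcal P\}$. An *$\mathcal X$-sequence* of length $t$ is a sequence of repairs $J_0,\dots,J_t$ with $J_{i+1}\gg_{\mathcal X}J_i$ for all $i<t$. We write $K\gg^*_{\mathcal X}J$ if some $\mathcal X$-sequence, possibly of length $0$, leads from $J$ to $K$. We study two problems, in which $F$ is fixed and $I$ and $\succ$ are part of the input.

1. *$\mathcal X$-dominance*: given repairs $J$ and $K$, decide whether $K\gg^*_{\mathcal X}J$.
2. *$\mathcal X$-upgrading*: given a repair $J$, output any $\mathcal X$-optimal repair $K$ with $K\gg^*_{\mathcal X}J$.

By acyclicity, upgrading always has a solution. We call it hard for a complexity class if every problem in the class can be decided in polynomial time from an arbitrary solution to one input of upgrading.

**Definition 2.** $F$ is a *chain of depth $k\geq 0$* if it is equivalent to $\{X_1\to Y_1,\dots,X_k\to Y_k\}$, where
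$$X_1\subsetneq Y_1\subsetneq X_2\subsetneq Y_2\subsetneq\dots\subsetneq X_k\subsetneq Y_k .$$

This is a normal form for the left-hand-side chains of Livshits, Kimelfeld, and Wijsen [11]. A single nontrivial FD has depth 1, and $\{A\to B,\ AC\to D\}$ has depth 2.

**Theorem 1.** Let $F$ be a set of FDs.

1. Suppose that $F$ is a chain of depth $k$.
   - For $k\ge1$ and both $\mathcal X$, the maximum length of an $\mathcal X$-sequence over instances with at most $n$ facts is $\Theta(n^k)$.
   - $\mathcal P$-dominance and $\mathcal P$-upgrading are solvable in polynomial time.
   - If $k\le1$, so are $\mathcal G$-dominance and $\mathcal G$-upgrading.
   - If $k\ge2$, then $\mathcal G$-dominance is NP-complete, and $\mathcal G$-upgrading is NP-hard and solvable in polynomial time with an NP oracle.
2. Suppose that $F$ is not a chain. Then the following hold for both $\mathcal X$.
   - $\mathcal X$-dominance is PSPACE-complete.
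   - $\mathcal X$-upgrading is PSPACE-hard and solvable in polynomial space.
   - There are arbitrarily large prioritized instances with a repair from which every $\mathcal X$-sequence to an $\mathcal X$-optimal repair has length $2^{\Omega(\sqrt n)}$.

The upper bounds in part 2 are immediate. For dominance we guess a sequence one repair at a time and apply Savitch's theorem. For upgrading we apply improvements, found by exhaustive search, until none is left.

FDs create no conflicts between different relations. By Lemma 4 below, a schema with several relations therefore behaves like its hardest relation.

## 4 Intractable cases

We begin with the relation $R(A,B)$ and the keys $F_2=\{A\to B,\ B\to A\}$. The plan is to simulate a computation by Pareto improvements. The main difficulty is to ensure that no global improvement can leave the simulation.

### 4.1 Rules and forced positions

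We use instances $P\times C$ with $|P|=|C|$. The elements of $P$ are called *pieces*, and those of $C$ are called *cells*. The repairs are exactly the bijections between pieces and cells, and we call them *positions*.

A *rule* of a piece $p$ is a fact $(p,d)$ together with sets $\mathit{From}(p,d)\subseteq C\setminus\{d\}$ and $\mathit{Over}(p,d)\subseteq P\setminus\{p\}$. A set of rules defines the relation consisting of the pairs
$$(p,d)\succ(p,c)\quad\text{for } c\in \mathit{From}(p,d),\qquad\qquad (p,d)\succ(q,d)\quad\text{for } q\in \mathit{Over}(p,d).$$
We require two conditions:

- The pieces can be ranked so that $\mathit{Over}(p,d)$ contains only pieces of lower rank than $p$.
- For each piece $p$, the relation $c\in\mathit{From}(p,d)$ on cells is acyclic.

Then $\succ$ is a priority. Indeed, a cycle of $\succ$ would have constant rank, contradicting the second condition.

In a position $M$, a rule $(p,d)$ is

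- *aimed* if $p$ stands on a cell of $\mathit{From}(p,d)$;
- *open* if $d$ holds a piece of $\mathit{Over}(p,d)$;
- *enabled* if it is both aimed and open.

Suppose that $(p,d)$ is enabled, $p$ stands on $c$, and $q$ stands on $d$. *Firing* the rule exchanges the two pieces. We say that $q$ is *displaced* and *lands* on $c$. The result is a Pareto improvement of $M$.

**Definition 3.** A position is *calm* if, for every aimed rule $(p,d)$, the piece on $d$ has no aimed rule. A position $M$ is *forced* if

- it is calm;
- exactly one rule is enabled; and
- if this rule displaces $q$ to $c$, then every rule $(q,d')$ that is open in $M$ has $c\in\mathit{From}(q,d')$.

For a forced position $M$, we write $M^+$ for the result of firing the enabled rule.

**Lemma 1.**

1. A calm position with no enabled rule is globally optimal.
2. If $M$ is forced and $K\gg_{\mathcal G}M$, then $K$ contains the enabled rule, and either $K=M^+$ or $K\gg_{\mathcal G}M^+$.

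*Proof.* Let $M$ be calm and $K\gg_{\mathcal G}M$. For each $x\in M\setminus K$ choose $\delta(x)\in K\setminus M$ with $\delta(x)\succ x$. We have $|M\setminus K|=|K\setminus M|$. Each fact of $K\setminus M$ conflicts with exactly two facts of $M$, and it dominates both iff it is an enabled rule.

Suppose that $K$ contains no enabled rule. Then $\delta$ is injective. The symmetric difference of $M$ and $K$ consists of alternating cycles; fix one. By injectivity, either $\delta(x)$ shares its piece with $x$ for all $x\in M$ on the cycle, or it shares its cell with $x$ for all of them.

In the first case every piece of the cycle has an aimed rule into the cell of the next piece, so $M$ is not calm. In the second case the ranks decrease all the way around the cycle, which is impossible. Hence $K$ contains an enabled rule. This proves part 1 and the first claim of part 2.

Now let $M$ be forced, with the enabled rule $(p,d)$, so that $M^+$ replaces $(p,c),(q,d)$ by $(p,d),(q,c)$. Assume $K\ne M^+$, and put
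$$Z=(M\setminus K)\setminus\{(p,c),(q,d)\}.$$
The set $M^+\setminus K$ consists of $Z$ and possibly $(q,c)$. For $x\in Z$, the fact $\delta(x)$ conflicts with $x\in M^+$, so it lies in $K\setminus M^+$. It remains to find a fact of $K\setminus M^+$ that dominates $(q,c)$ when $(q,c)\notin K$.

In this case $K\setminus M$ contains distinct facts $(q,d')$ and $(p',c)$, both different from $(p,d)$. The map $\delta$ is injective on $Z$, because $(p,d)$ is the only enabled rule. Since $|Z|=|K\setminus M|-2$, its image omits only one fact of $K\setminus M$ besides $(p,d)$. So $(q,d')$ or $(p',c)$ dominates a fact of $Z$.

If $(p',c)$ does, it is an aimed rule into the cell of $p$, which contradicts calmness. Hence $(q,d')$ does, and so it is an open rule. Since $M$ is forced, $(q,d')\succ(q,c)$, as required. $\square$

Applying part 2 to the first step of a sequence, and using induction, gives the following.

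**Corollary 1.** Let $M_0,\dots,M_{t-1}$ be forced, with $M_{i+1}=M_i^+$. If $K\gg^*_{\mathcal G}M_0$, then $K$ is one of $M_0,\dots,M_{t-1}$, or $K\gg^*_{\mathcal G}M_t$.

### 4.2 Two keys

**Theorem 2.** The lower bounds in part 2 of Theorem 1 hold for $F_2$.

*Proof.* We reduce from the following problem. The input consists of:

- a nonempty program of assignments $z:=\mathrm{NAND}(x,y)$, each with three distinct Boolean variables;
- initial values of the variables, and an output variable $o$;
- a number $\ell\ge1$, written in unary.

The input is *accepted* if $o=1$ after $2^\ell$ consecutive executions of the program. This problem is PSPACE-hard by the usual simulation: the program evaluates a circuit for one step of a polynomial-space machine, with halting configurations as fixed points, and copies the result back to its input variables. Auxiliary variables, some of them constantly $1$, keep the operands distinct.

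**Data.** Some pieces are *pebbles*. A pebble is a *blank*, a *white* pebble, or the *marker* $m_z$ of a variable $z$. Let $\mathsf B$ be the set of blanks, $\mathsf W$ the set of white pebbles, and $\mathsf D$ the set of white pebbles and markers.

There are *work cells* $w_0,w_1,\dots,w_L$, where $w_1,\dots,w_L$ enumerate three cells $z^0,z^1,z^\bot$ for each variable $z$. Each work cell $w$ has its own *store cell* $\bar w$.

The data are *loaded* if all store cells hold blanks, $w_0$ holds a white pebble, and the three work cells of each variable $z$ hold $m_z$ and two white pebbles. The value of $z$ is $v\in\{0,1,\bot\}$ if $m_z$ is on $z^v$. The data are *stored* if the same holds with the roles of $w$ and $\bar w$ exchanged for every $w$.

**Routes.** For the piece under discussion, the *step* $d[S]$ is its rule into $d$ with $\mathit{Over}$ set $S$. A *route* is a list of steps into distinct cells, in which the $\mathit{From}$ set of each step consists of the cell of the preceding step. Where a route branches and merges, the $\mathit{From}$ set consists of the cells of all immediately preceding steps. As a piece follows its route, each cell that it leaves receives the content of the next cell.

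**Modules.** A *module* $\alpha$ has two pieces, the *starter* $s_\alpha$ and the *runner* $r_\alpha$. It has four cells: $\mathit{in}_\alpha$, $\mathit{out}_\alpha$, and the *homes* $h^0_\alpha,h^1_\alpha$. The module is in *phase* $\pi\in\{0,1\}$ if $s_\alpha$ is on $h_\alpha^\pi$ and $r_\alpha$ is on $h_\alpha^{1-\pi}$.

The starter has the single rule $\mathit{in}_\alpha[\mathsf B]$. Its $\mathit{From}$ set contains all cells except $\mathit{in}_\alpha,h^0_\alpha,h^1_\alpha$. The runner has the route
$$\mathit{in}_\alpha[s_\alpha],\quad \text{the body of }\alpha,\quad \mathit{out}_\alpha[\mathsf B],$$
where the $\mathit{From}$ set of the first step is $\{h^0_\alpha,h^1_\alpha\}$. A body is a concatenation of *data blocks* and *calls*. A call of a module $\beta$ in phase $\pi$ is the pair of steps
$$h^\pi_\beta[s_\beta],\quad \mathit{out}_\beta[r_\beta].$$

The modules are arranged in levels $0,\dots,\ell+2$. On each positive level they are ordered and have the *parities* $0,1,0,1,\dots$ in this order. A module makes all its calls in the phase equal to its parity.

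*Level 0* has two modules, each with one data block as its body:
$$\mathit{Load}:\quad w_0[\mathsf B],\ \bar w_0[\mathsf D],\ w_1[\mathsf B],\ \bar w_1[\mathsf D],\ \dots,\ w_L[\mathsf B],\ \bar w_L[\mathsf D],$$
$$\mathit{Unload}:\quad \bar w_1[\mathsf B],\ w_1[\mathsf D],\ \dots,\ \bar w_L[\mathsf B],\ w_L[\mathsf D].$$

*Level 1* has, for each assignment $z:=\mathrm{NAND}(x,y)$ in program order, an *erasing* module followed by a *writing* module. Each body consists of a call of $\mathit{Load}$, a data block, and a call of $\mathit{Unload}$. The erasing block is
$$\bar w_0[\mathsf B],\quad z^\bot[\mathsf W],\quad \big(z^0[m_z]\text{ or }z^1[m_z]\big),\quad w_0[\mathsf W].$$
The writing block is given by the table. Its first step follows the call of $\mathit{Load}$.

| Steps | $\mathit{From}$ set of each step |
|---|---|
| $\bar w_0[\mathsf B]$ | $\mathit{out}_{\mathit{Load}}$ |
| $x^0[\mathsf W]$ and $x^1[\mathsf W]$ | $\bar w_0$ |
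| $y^0[\mathsf W]$ and $y^1[\mathsf W]$ | $x^0$ |
| $z^0[\mathsf W]$ | $y^0$ |
| $z^1[\mathsf W]$ | $x^1,\ y^1$ |
| $z^\bot[m_z]$ | $z^0,\ z^1$ |
| $w_0[\mathsf W]$ | $z^\bot$ |

*Levels $2,\dots,\ell+1$* have two modules each, and *level $\ell+2$* has a single module $\rho$. The body of each of these modules calls all modules of the level below, once each and in order.

The two homes and the unloading of the data serve the same purpose. They ensure that a runner has no open rule at the moment when it is displaced.

**The master and the initial position.** Let $u_1,\dots,u_\lambda$ enumerate all in-, out-, work, and store cells except $\mathit{out}_\rho$ and $\bar o^1$, the store cell of $o^1$. We add cells $\mathit{start},f_1,\dots,f_\lambda$, pieces $g_1,\dots,g_\lambda$ that have no rules, and a *master* piece $\mu$. The route of $\mu$ begins at $\mathit{start}$ and is
$$h^0_\rho[s_\rho],\ \ \mathit{out}_\rho[r_\rho],\ \ \bar o^1[m_o],\ \ f_1[g_1],\ u_1[\mathsf B\cup\mathsf D],\ \dots,\ f_\lambda[g_\lambda],\ u_\lambda[\mathsf B\cup\mathsf D].$$

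In the initial position $M_0$, the master is on $\mathit{start}$ and each $g_j$ is on $f_j$. All modules are in phase $0$, all in- and out-cells hold blanks, and the data are stored with their initial values. This determines the number of pebbles of each kind.

Let $b_0$ be the blank on $\mathit{in}_\rho$ in $M_0$. There are exactly $\lambda$ pebbles other than $b_0$ and $m_o$; call them $e_1,\dots,e_\lambda$. Each $e_j$ has one *sorting rule*:
$$\mathit{From}(e_j,f_j)=\{f_i: i>j\},\qquad \mathit{Over}(e_j,f_j)=\{e_i:i>j\}.$$
These rules serve only to bring the pebbles to known cells after an accepting computation.

Rank the pieces in the following increasing order: the pieces without rules, then $e_\lambda,\dots,e_1$, then the starters, then the runners by level, and finally $\mu$. Both conditions of Section 4.1 hold, so the rules define a priority. The construction takes polynomial time.

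**Lemma 2.** There are positions $M_1,\dots,M_N$, with $N\ge2^\ell$, such that:

1. for $t<N$, the position $M_t$ is forced and $M_{t+1}=M_t^+$;
2. $M_N$ is calm, and no rule other than $(\mu,\bar o^1)$ can be enabled in it;
3. in $M_N$ the master is on $\mathit{out}_\rho$, the blank $b_0$ is on $\mathit{start}$, each $g_j$ is on $f_j$, and the other in- and out-cells hold blanks; the modules of the two top levels are in phase $1$ and the rest are in phase $0$; and the data are stored with the values reached after $2^\ell$ executions of the program;
4. among any three consecutively fired rules, two conflict.

*Proof.* We first describe a run and then show that its positions are forced.

*Calls.* Suppose that a piece $p$, standing on a cell $c$, calls $\beta$ in phase $\pi$. Suppose also that $\beta$ is in phase $\pi$ and that $\mathit{in}_\beta$ and $\mathit{out}_\beta$ hold blanks. The call proceeds as follows.

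- (m1) $p$ moves to $h^\pi_\beta$, and $s_\beta$ lands on $c$.
- (m2) $s_\beta$ moves to $\mathit{in}_\beta$, and a blank lands on $c$.
- (m3) $r_\beta$ moves to $\mathit{in}_\beta$, and $s_\beta$ lands on $h_\beta^{1-\pi}$.
- (m4) $r_\beta$ executes its body and then moves to $\mathit{out}_\beta$.
- (m5) $p$ moves to $\mathit{out}_\beta$, and $r_\beta$ lands on $h^\pi_\beta$.

Afterwards $\beta$ is in phase $1-\pi$.

We check that the assumptions hold at every call. The modules of each positive level are executed in cyclic order, hence with parities $0,1,0,1,\dots$. Each execution calls each module of the level below exactly once. So the callee is always in the phase that its caller expects.

Moreover, each call, each data block, and the last step of each runner leaves a blank on the cell from which it starts. A call does so by (m2), and the others begin by displacing a blank. So $\mathit{in}_\beta$ and $\mathit{out}_\beta$ hold blanks again before $\beta$ is next called.

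*Data.* An execution of $\mathit{Load}$ turns stored data into loaded data with the same values.

In an erasing block, $z$ has a Boolean value, so exactly one of the two branches is open. The marker $m_z$ lands on $z^\bot$, and its old cell receives a white pebble.

In the writing block that follows, the runner enters whichever of $x^0,x^1$ holds a white pebble. This is $x^0$ iff $x=1$, and likewise for $y$. It therefore reaches $z^v$ with $v=\mathrm{NAND}(x,y)$. Then $m_z$ lands on $z^v$, and $z^\bot$ receives a white pebble. The cells of $x$ and $y$ that the runner visits also receive white pebbles.

Both blocks leave a white pebble on $\bar w_0$, and the next call leaves a blank on $w_0$. Then $\mathit{Unload}$ moves the content of each other work cell to its store cell, and the data are stored again.

Let the run end with move (m5) of the master's call of $\rho$. The modules of level 2 are executed $2^\ell$ times in total, and each execution runs the program once. The modules of the two top levels are called once each, and all other modules are called an even number of times. The blank $b_0$ lands on $\mathit{start}$ in the second move and stays there. This gives claim 3 and $N\ge2^\ell$.

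Two consecutively fired rules share a piece or a cell, unless they are (m1) and (m2) of one call. This gives claim 4.

*Calmness and uniqueness.* Throughout the run each $f_j$ holds $g_j$, so no sorting rule is aimed or open. The aimed rules are those of the following pieces.

| Piece | Aimed at | Content of that cell |
|---|---|---|
| $r_\beta$ on one of its own homes | $\mathit{in}_\beta$ | a blank, or $s_\beta$ just after (m2) |
| $s_\beta$ just after (m1) | $\mathit{in}_\beta$ | a blank |
| a caller waiting on $h_\beta^\pi$ | $\mathit{out}_\beta$ | a blank, or $r_\beta$ just after (m4) |
| the runner or master now advancing along its route, if any | its next cell or cells | a pebble, or a starter on one of its own homes |

No piece in the last column has an aimed rule, so all positions of the run are calm.

A rule in one of the first three rows is enabled only just after (m2), (m1), and (m4), respectively, and it is then the next move of the run. At those moments the last row is empty. At every other moment before $M_N$, exactly one step of the advancing piece is enabled, as we have seen. In $M_N$ the advancing piece is $\mu$, and its only aimed rule is $(\mu,\bar o^1)$. This gives claim 2.

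*Displaced pieces.* A displaced pebble has no open rule. A starter is displaced in (m1) and in (m3). In (m1) it lands on a cell in the $\mathit{From}$ set of its only rule. In (m3) that rule is not open, because the starter itself stands on the cell of the rule.

A runner $r_\beta$ is displaced only in (m5), and just before that move none of its rules is open:

- The cell $\mathit{in}_\beta$ holds a blank, and $\mathit{out}_\beta$ holds $r_\beta$ itself.
- For each call of a module $\gamma$ in phase $\pi$ in its body, $h^\pi_\gamma$ now holds $r_\gamma$ and $\mathit{out}_\gamma$ holds a blank.
- If $\beta=\mathit{Load}$, the data are loaded. Its steps into work cells require blanks, and its steps into store cells require pebbles of $\mathsf D$.
- If $\beta$ is $\mathit{Unload}$ or has level 1, the data are stored. Its steps into store cells require blanks, and its steps into work cells require pebbles of $\mathsf D$.

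Thus $M_0,\dots,M_{N-1}$ are forced. $\square$

We now distinguish the two outcomes of the program.

**Rejected inputs.** The cell $\bar o^1$ holds a white pebble in $M_N$, so no rule is enabled. By Lemma 1, $M_N$ is globally optimal. By Corollary 1, the only repairs $K$ with $K\gg^*_{\mathcal G}M_0$ are $M_0,\dots,M_N$. Among them, only $M_N$ is Pareto optimal.

**Accepted inputs.** Now $\bar o^1$ holds $m_o$, which has no rules. So $M_N$ is forced, and in $M_N^+$ the master is on $\bar o^1$. By Corollary 1, every Pareto-optimal $K$ with $K\gg^*_{\mathcal G}M_0$ satisfies $K\gg^*_{\mathcal G}M_N^+$.

A fact $(\mu,c)$ is dominated only by the next step on the route of $\mu$. So global improvements can move $\mu$ only forward, and $(\mu,\mathit{out}_\rho)\notin K$.

**Upgrading.** A solution of either version of upgrading for $M_0$ is Pareto optimal and is reachable from $M_0$ by global improvements. By the two cases above, it contains $(\mu,\mathit{out}_\rho)$ iff the input is rejected. Hence both versions are PSPACE-hard.

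**Dominance.** Define a position $K^\star$, computable in polynomial time, as follows:

- the modules are in the phases given by claim 3 of Lemma 2;
- $b_0$ is on $\mathit{start}$, $m_o$ is on $\mathit{out}_\rho$, and $g_1$ is on $\bar o^1$;
- $g_{j+1}$ is on $u_j$ for $j<\lambda$, and $\mu$ is on $u_\lambda$;
- each $e_j$ is on $f_j$.

If the input is rejected, $K^\star$ is none of $M_0,\dots,M_N$, so $K^\star\gg^*_{\mathcal G}M_0$ fails.

If the input is accepted, let the master complete its route from $M_N$. The result agrees with $K^\star$, except that $e_1,\dots,e_\lambda$ occupy $f_1,\dots,f_\lambda$ in some order. For $j=1,\dots,\lambda$, fire the sorting rule of $e_j$ unless $e_j$ is already on $f_j$. This rule is enabled because $e_1,\dots,e_{j-1}$ are in place. Hence $K^\star\gg^*_{\mathcal P}M_0$, and both versions of dominance are PSPACE-hard.

**Length of sequences.** Fix a program and initial values such that $o$ is $0$ and is never assigned, and let $\ell$ grow. There are $\Theta(\ell)$ pieces, so $n=\Theta(\ell^2)$. Every $\mathcal G$-sequence from $M_0$ to a Pareto-optimal repair is a subsequence of $M_0,\dots,M_N$ that ends in $M_N$.

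Suppose that $M_{t'}\gg_{\mathcal G}M_t$. Repeated use of part 2 of Lemma 1 shows that $M_{t'}$ contains the rules fired in all of $M_t,\dots,M_{t'-1}$. By claim 4 of Lemma 2, $t'-t\le2$. So the sequence has length at least $N/2=2^{\Omega(\sqrt n)}$. Every $\mathcal P$-sequence is a $\mathcal G$-sequence, so the bound holds for both notions. $\square$

### 4.3 All other sets of FDs that are not chains

The next lemma is in essence part of the analysis of chains in [11]. We include a short proof.

**Lemma 3.** If $F$ is not a chain, then there is a polynomial-time injection from facts of $R(A,B)$ to facts over the schema of $F$, such that two facts conflict under $F_2$ iff their images conflict under $F$.

*Proof.* We first show that there are non-closed sets $U$ and $V$ whose intersection is closed. Suppose otherwise, and let $Y_0=\varnothing$. As long as $Y_{i-1}$ is contained in a non-closed set, let $X_i$ be the intersection of all such sets, and let $Y_i$ be the closure of $X_i$.

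By assumption $X_i$ is not closed. Hence $X_i\subsetneq Y_i$, and $Y_{i-1}\subsetneq X_i$ for $i\ge2$. The process therefore stops at some $Y_k$, all of whose supersets are closed.

The FDs $X_i\to Y_i$ follow from $F$. Conversely, suppose that a set is closed under these FDs but not under $F$. It contains $Y_0$, hence $X_1$, hence $Y_1$, and so on up to $Y_k$, which is impossible. So $F$ is a chain, a contradiction.

Now map $R(a,b)$ to the fact that has a fixed constant on $U\cap V$, a code of $a$ on $U\setminus V$, a code of $b$ on $V\setminus U$, and a code of the pair $(a,b)$ elsewhere. Neither of $U,V$ contains the other, so the map is injective. The images of two distinct facts agree exactly on $U$ if the facts share $a$, exactly on $V$ if they share $b$, and exactly on $U\cap V$ otherwise. $\square$

Our problems depend only on the conflict graph and the priority. Theorem 2 and Lemma 3 thus complete the proof of part 2 of Theorem 1.

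## 5 Polynomially bounded cases

### 5.1 Chains

The *join* of disjoint nonempty graphs, called its *parts*, is their union with all edges between different parts added. The repairs of a join are the repairs of its parts. The repairs of a disjoint union are obtained by choosing one repair in each summand. We allow joins and unions of a single graph.

Let $\mathcal K_0$ be the class of edgeless graphs, and let $\mathcal K_k$ consist of the disjoint unions of joins of graphs in $\mathcal K_{k-1}$. As in [11], the conflict graphs of a chain of depth $k$ belong to $\mathcal K_k$. Indeed, facts that differ on $X_1$ never conflict, and facts that agree on $X_1$ but differ on $Y_1$ always do. Among facts that agree on $Y_1$, only the other $k-1$ FDs matter.

**Lemma 4.** In a disjoint union, an $\mathcal X$-improvement restricts on each summand to an $\mathcal X$-improvement or to no change. Moreover, $K\gg^*_{\mathcal X}J$ iff this holds in every summand.

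*Proof.* A fact dominates only facts of its own summand. This gives the first claim for $\mathcal G$. A Pareto improvement deletes facts in one summand only, and by maximality it leaves the others unchanged. Conversely, an improvement of one summand is an improvement of the whole repair. $\square$

**Proposition 1.** For a chain of depth $k$, every $\mathcal G$-sequence on a nonempty instance contains at most $n^k$ repairs.

*Proof.* We use induction on $k$. An edgeless graph has one repair. Consider a join of graphs in $\mathcal K_{k-1}$ with $n_1,n_2,\dots$ nodes. Extend $\succ$ to a linear order, and call the greatest fact of a repair its *top*.

In a global improvement the top is either kept or dominated, so it never decreases. It increases strictly when the sequence passes from one part to another, because the two repairs are then disjoint.

Split the sequence into maximal stretches that stay within one part. Different stretches begin with different tops, so at most $n_i$ of them lie in the $i$-th part. By induction each of these contains at most $n_i^{k-1}$ repairs. The total is at most $\sum_i n_i^k\le(\sum_i n_i)^k$.

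For a disjoint union of such joins, Lemma 4 bounds the length of the sequence by the sum of the lengths in the summands. The same inequality completes the proof. $\square$

For lower bounds we need a supply of conflict graphs. Let $\mathcal S_1$ be the class of cliques, and let $\mathcal S_k$ consist of the joins of disjoint unions of graphs in $\mathcal S_{k-1}$. Note that $\mathcal S_{k-1}\subseteq\mathcal S_k$.

**Lemma 5.** If $F$ is a chain of depth $k\ge1$, every graph in $\mathcal S_k$ is the conflict graph of an instance. The instance can be computed in polynomial time from the decomposition of the graph.

*Proof.* Give each node an address $(b_1,a_2,b_2,\dots,a_k,b_k)$. Here $b_1$ identifies its part in the outer join, $a_2$ identifies its summand within that part, and so on, until $b_k$ identifies the node within its clique. Two nodes are adjacent iff their addresses first differ at some $b_i$.

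Represent a node by the fact that has $b_i$ on $Y_i\setminus X_i$, has $a_i$ on $X_i\setminus Y_{i-1}$ for $i\geq2$, and has a fixed constant elsewhere. Two such facts violate $X_i\to Y_i$ iff their addresses first differ at $b_i$. $\square$

**Proposition 2.** For a chain of depth $k\ge1$ and every $m\geq 1$, some prioritized instance with $(2k-1)m$ facts has a $\mathcal P$-sequence containing at least $m^k$ repairs.

*Proof.* We build prioritized graphs $H_k\in\mathcal S_k$ and apply Lemma 5. Let $H_1$ be a linearly ordered clique with $m$ nodes.

For $k\geq 2$, let $H_k$ be the join of $m+1$ parts. One part is the disjoint union of $H_{k-1}$ and a clique $\{u_1,\dots,u_m\}$. The others are single nodes $v_1,\dots,v_m$. Keep the priority of $H_{k-1}$, let $v_j$ dominate $u_j$ and all nodes of $H_{k-1}$, and let $u_{j+1}\succ v_j$. This relation is acyclic.

For $j=1,\dots,m$, run through the sequence for $H_{k-1}$ with $u_j$ added to every repair, and then pass to $\{v_j\}$. Since $u_{j+1}\succ v_j$, the first repair of the next round is a Pareto improvement of $\{v_j\}$. $\square$

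**Proposition 3.** For every chain, $\mathcal P$-upgrading and $\mathcal P$-dominance are solvable in polynomial time.

*Proof.* For upgrading, apply Pareto improvements until none is left. Proposition 1 bounds their number.

For dominance we decide a more general predicate. Let $\mathit{Reach}(G,S,T)$ state that the graph $G$ has repairs $J\supseteq S$ and $K\subseteq T$ with $K\gg_{\mathcal P}^*J$. When $S$ and $T$ are repairs, this is dominance. For an edgeless graph it holds iff $T$ contains all nodes. For a disjoint union it is, by Lemma 4, the conjunction over the summands, with $S$ and $T$ restricted to each.

Let $G$ be a join with parts $G_i$. Write $S'\leadsto_iT'$ if $S'\subseteq G_i$ and $\mathit{Reach}(G_i,S',T'\cap G_i)$ holds. Let $D(y)$ be the set of facts dominated by $y$. A repair $K$ is a Pareto improvement of a repair $J$ in another part iff $J\subseteq D(y)$ for some $y\in K$.

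Form a directed graph whose nodes are $S$ and the singletons $\{y\}$. Draw an arc from $S'$ to $\{y\}$ if $S'\leadsto_iD(y)$ for some part $G_i$ that does not contain $y$. Splitting a sequence into stretches within single parts shows that $\mathit{Reach}(G,S,T)$ holds iff some node $S'$ reachable from $S$ satisfies $S'\leadsto_iT$ for some $i$.

This takes polynomially many recursive calls, and the depth of the recursion depends only on $k$. $\square$

**Proposition 4.** Let $F$ be a chain of depth $k$. If $k\le1$, then $\mathcal G$-dominance and $\mathcal G$-upgrading are solvable in polynomial time. If $k\ge2$, the former is NP-complete, and the latter is NP-hard and solvable in polynomial time with an NP oracle.

*Proof.* For $k\le1$, each summand of the conflict graph is a join of edgeless graphs and has at most $n$ repairs. By Lemma 4, both problems reduce to reachability among these repairs.

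For $k\ge2$, the upper bounds follow from Proposition 1, since a single global improvement can be verified in polynomial time. For the lower bounds we adapt the encoding of clauses used in [14]. Given a CNF formula with at least one clause, take the join of three parts:

- an edgeless graph $J$ whose nodes are the clauses;
- the literals, with an edge between each literal and its negation;
- a single node $t$.

This graph belongs to $\mathcal S_2$, so Lemma 5 applies. Let each literal dominate the clauses that contain it, and let $t$ dominate all literals.

The repairs are $J$, the valuations, and $\{t\}$. The global improvements of $J$ are exactly the satisfying valuations, and $\{t\}$ improves every valuation. So the formula is satisfiable iff $\{t\}\gg^*_{\mathcal G}J$. It is unsatisfiable iff $\mathcal G$-upgrading returns $J$ itself. $\square$

Propositions 1–4 prove part 1 of Theorem 1.

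### 5.2 Priorities given by scores

Restricting the priority can also remove the hardness. The following observation is the familiar best-response argument for correlated matching markets [1]. It covers, in particular, priorities that orient every conflict.

**Proposition 5.** Suppose that the facts have given numerical scores, and that $y\succ x$ iff the two facts conflict and $y$ has the higher score. Then, for any set of FDs and any repair, one can find in polynomial time at most $n$ Pareto improvements that lead from it to a globally-optimal repair.

*Proof.* Call a fact outside the current repair *admissible* if it dominates all its neighbors in the repair. Repeatedly insert an admissible fact of highest score $s$, delete its neighbors, and extend to a repair.

Such a step deletes only facts of score below $s$. An absent fact of score above $s$ has a neighbor in the repair whose score is at least its own. That neighbor stays, so the fact remains absent and inadmissible. Hence $s$ never increases, no chosen fact is ever deleted, and there are at most $n$ steps.

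If the final repair $J$ had a global improvement $K$, a fact of highest score in $K\setminus J$ would be admissible, a contradiction. $\square$

## 6 Related work

The closest earlier result is Example 4 of [14], discussed in the introduction. It shows that badly chosen improvements can form an exponentially long sequence. Theorem 2 shows that all choices can be bad, using only two keys, and that computing the endpoint by any method is PSPACE-hard.

Fagin, Kimelfeld, and Kolaitis [6] prove that checking global optimality is in PTIME when the FDs of each relation are equivalent to one FD or to two keys, and is coNP-complete otherwise. This already implies the NP-hardness of $\mathcal G$-upgrading outside their tractable cases, including for chains of depth at least 2. Our classification differs from theirs: two keys are among the easiest constraints for checking and among the hardest for upgrading.

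Kimelfeld, Livshits, and Peterfreund [9] study whether the optimal repair is unique. Bienvenu and Bourgaux [3] extend the framework to knowledge bases and relate it to argumentation, and [4] implements query answering over optimal repairs. These works concern the set of optimal repairs. We know of no earlier study of reachability under the two domination relations.

Livshits, Kimelfeld, and Wijsen [11] show that chains are exactly the sets of FDs whose conflict graphs have no induced path on four nodes, and that they mark the tractability boundary for counting repairs. The decomposition in Section 5.1 and the content of Lemma 3 come from their work.

Under two keys, repairs are maximal matchings, so our question is related to paths to stability. Roth and Vande Vate [13] show that, with linear preference lists, a stable matching can be reached from any matching by resolving blocking pairs. Hoefer and Wagner [8] obtain polynomial paths for a broad class of constrained dynamics with correlated preferences, and exponential lower bounds when their conditions on the constraints are relaxed. They also prove that reaching a specified stable matching is NP-complete in several such models.

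Firing one of our rules exchanges partners, as in the divorce operation of Knuth [10]. Chen [5] proves that deciding whether divorces can reach a stable matching is NP-hard. In that setting the preference lists are linear and the process may cycle. Here the priority is globally acyclic, every sequence can be continued to an optimal repair, and a global improvement may exchange any number of pairs at once. Lemma 1 is what controls these simultaneous exchanges.

Our two problems have well-known counterparts elsewhere. In local search, finding a local optimum reachable from a given solution is PSPACE-hard for many problems [12]. For CP-nets, dominance through sequences of improving flips is PSPACE-complete [7].

## 7 Conclusions and future work

We have classified the cost of improving a given repair for all sets of FDs, under arbitrary acyclic priorities. The table summarizes the results.

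| FDs | Length of sequences | $\mathcal P$-dominance, $\mathcal P$-upgrading | $\mathcal G$-dominance, $\mathcal G$-upgrading |
|---|---|---|---|
| chain of depth 1 | longest: $\Theta(n)$ | PTIME, PTIME | PTIME, PTIME |
| chain of depth $k\ge2$ | longest: $\Theta(n^k)$ | PTIME, PTIME | NP-complete, NP-hard |
| not a chain | shortest to an optimum can be $2^{\Omega(\sqrt n)}$ | PSPACE-complete, PSPACE-hard | PSPACE-complete, PSPACE-hard |

Three questions remain open. First, there is a gap between our bound $2^{\Omega(\sqrt n)}$ and the trivial bound $2^n$. Second, priorities obtained by restricting a partial order to conflicting pairs lie between the score-based priorities of Proposition 5 and those used in Theorem 2. Such transitivity changes the complexity of deciding uniqueness [9], and it may change that of upgrading. Third, one could allow a sequence to pass through consistent instances that are not maximal. Our construction for two keys does not cover that variant.
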